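# Topological Entropy of Switched Linear Systems with Typical Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt's thesis bounds the topological entropy of a switched linear system from below by an average of traces, and from above by eigenvalues when the modes generate a solvable Lie algebra. We study how far these bounds can be improved when the switching signal is fixed and a null set of matrices may be discarded.

For slow signals, which include all signals with sublinearly many switches, the trace bound improves to an exact eigenvalue formula for almost every tuple of modes. No Lie structure is needed. In dimension $n\ge2$, no other signal admits such a formula. For an arbitrary signal, we compute the limit in mean of the entropy under small perturbations of a solvable tuple with real eigenvalues. Among signals with average activation times, this identifies those for which the Lie-algebraic upper bounds are robust.

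In the plane we obtain an almost-everywhere formula for every signal, and it is unaffected by changes of the signal on a set of density zero. In every dimension $n\ge3$ we construct two signals that differ on such a set and have different entropies on a set of tuples of positive measure.

## 1 Introduction

Topological entropy, introduced in [1] and recast in metric terms in [6], is the exponential growth rate of the number of trajectories that can be distinguished at finite precision. For $\dot x=Ax$ it is the sum of the positive real parts of the eigenvalues of $A$. Related quantities govern the data rates needed for feedback control [16].

A switched linear system $\dot x=A_\sigma x$ consists of $n\times n$ matrices $A_1,\dots,A_k$ and a signal $\sigma$ that selects the active one. The spectra of the modes no longer determine the behavior, because the relative position of their eigenspaces matters. A standard remedy is to assume that the modes generate a solvable Lie algebra, so that they have a common triangular form [13]. This assumption is destroyed by small perturbations, a difficulty studied for stability in [2].

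Schmidt [19] brought Lie structure to the study of entropy. Suppose that mode $j$ is active for an asymptotic fraction $\mathfrak t_j$ of the time. For arbitrary matrices, [19] gives the lower bound $\sum_j\mathfrak t_j\operatorname{tr}A_j$. With $\mathfrak h_i$ the time average of the $i$-th diagonal entry, it gives the upper bound $\sum_i\mathfrak h_i^+$ for diagonal modes. For triangular modes and subexponential switching, it gives $\sum_i(n+1-i)\mathfrak h_i^+$. The thesis also shows by example that entropy depends on how the eigenspaces are aligned, and argues that eigenvalues are of little use without Lie structure.

Yang, Schmidt, Liberzon and Hespanha [26] later found an exact formula for commuting modes and further bounds for triangular ones; see also [24]. For general matrices, the lower bounds in [26] and in the recent paper [25] are still trace bounds. Vicinansa and Liberzon [22] express entropy through Lyapunov exponents under a regularity assumption. Berger and Jungers [5] treat the worst case over all signals.

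We fix one deterministic signal and ask what happens for Lebesgue-typical matrices. There are three main results.

First, let $\mu_1^j\ge\dots\ge\mu_n^j$ be the real parts of the eigenvalues of $A_j$. If the number of switches up to time $T$ is $o(T)$ and the fractions $\mathfrak t_j$ exist, then
$$h(A_\sigma)=\sum_{i=1}^n\Big(\sum_{j=1}^k\mathfrak t_j\mu_i^j\Big)^+\qquad\text{for almost every }(A_1,\dots,A_k).$$
The trace bound is the same sum without the positive parts. Theorem 5.1 proves a version that does not need the fractions to exist. For $n\ge2$ it also characterizes the signals for which any almost-everywhere eigenvalue formula is possible.

Second, Theorem 5.2 treats every signal and every solvable tuple with real eigenvalues. The entropy of a small random perturbation of the modes converges in mean to an explicit value. That value comes from cutting time into long windows, as in the *foldings* of [19], and sorting the diagonal growth rates inside each window. It can be positive when both upper bounds of [19] vanish.

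Third, for $n=2$ a window formula gives the entropy for every signal and almost every tuple (Theorem 4.1). For $n\ge3$, no formula that ignores density-zero changes of the signal can do so (Theorem 5.3). The same construction shows that real eigenvalues are needed in the second result. For $n\ge3$ we do not obtain a formula covering all signals and almost all tuples.

Several ideas come from the theory of Lyapunov exponents. Our window quantity is modeled on Vinograd's central exponent [23]. Millionshchikov [14] showed that central exponents are attained by small *time-dependent* perturbations, and we adapt his idea for Theorem 5.3(b). In Theorems 4.1 and 5.2, by contrast, only the $kn^2$ constant entries of the modes may move. Baire-typical dependence on parameters is studied in [15].

The use of subharmonicity goes back to Herman [8] and Craig and Simon [7]. The closest relative of Theorem 4.1 known to us is Simon's result [21] on the growth of ergodic Jacobi transfer matrices at quasi-every energy. Our proof uses complexified rotations as in [8, 3]. We also use the total positivity of tridiagonal systems [20]. The example for $n\ge3$ rests on delayed loss of stability [17], which we establish by eliminating nonresonant terms in the manner of [10].

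Section 2 expresses entropy through determinants. Section 3 defines the folded and the typical entropy. Section 4 treats planar systems, and Section 5 contains the results in general dimension.

## 2 Entropy Preliminaries

Fix $k\ge2$ and a signal $\sigma:[0,\infty)\to\{1,\dots,k\}$ with finitely many switches, $N(T)$, on each interval $[0,T]$. Let $\tau_j(t)$ be the time spent in mode $j$ during $[0,t]$. We write $\mathfrak t_j=\lim\tau_j(t)/t$ when the limit exists. A set of times has *density zero* if its measure in $[0,T]$ is $o(T)$.

A tuple $A=(A_1,\dots,A_k)$ is a point of $\mathbb R^d$, where $d=kn^2$. We also use complex tuples in $\mathbb C^d$. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A_\sigma x$, and put $\Phi(t)=\Phi(t,0)$.

Unmarked norms are Euclidean or the corresponding operator norms, and $\|A\|=\max_j\|A_j\|$. Singular values are denoted $\alpha_1\ge\dots\ge\alpha_n$. Thus the $r$-th exterior power of a matrix $\Psi$ has norm $\|\Lambda^r\Psi\|=\alpha_1(\Psi)\cdots\alpha_r(\Psi)$, with $\|\Lambda^0\Psi\|=1$.

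Let $K=[-1,1]^n$ and $|x|_T=\max_{t\le T}|\Phi(t)x|_\infty$. A subset of $K$ is *$(T,\varepsilon)$-spanning* if the open $|\cdot|_T$-balls of radius $\varepsilon$ around its points cover $K$. Let $s(T,\varepsilon)$ be the least size of such a set. The entropy is
$$h(A_\sigma)=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac1T\log s(T,\varepsilon).$$
We write $h(A)$ when the signal is understood.

Let $V_T(A)$ be the largest modulus of an $n\times n$ determinant in which each row is a row of some $\Phi(t)$ with $0\le t\le T$. Different rows may come from different times. Clearly $V_T\ge1$.

**Proposition 2.1.** *For every real tuple, $h(A)=\limsup_{T\to\infty}\frac1T\log V_T(A)$.*

*Proof.* Let $R$ be a matrix attaining the maximum. By Cramer's rule, every row of every $\Phi(t)$ with $t\le T$ is a combination of the rows of $R$ with coefficients of modulus at most one. Hence
$$|Rx|_\infty\le|x|_T\le n|Rx|_\infty.\tag{2.1}$$
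The unit ball of $|\cdot|_T$ therefore has volume between $(2/n)^n/V_T$ and $2^n/V_T$. Comparing volumes gives $s(T,\varepsilon)\ge\varepsilon^{-n}V_T$.

A maximal $\varepsilon$-separated subset of $K$ is spanning. The balls of radius $\varepsilon/2$ around its points are disjoint and lie in $(1+\varepsilon/2)K$. Thus $s(T,\varepsilon)\le(n(2+\varepsilon)/\varepsilon)^nV_T$. ∎

We use this formula to define $h$ for complex tuples. Inequality (2.1) holds for them as well.

For a locally bounded $y:[0,\infty)\to\mathbb R^n$ with $y(0)=0$ and at most linear growth, put
$$\mathcal H[y]=\limsup_{T\to\infty}\frac1T\sum_{i=1}^n\sup_{t\le T}y_i(t).$$
This is the expression in the formula of [26] for commuting modes. It satisfies
$$|\mathcal H[y]-\mathcal H[\tilde y]|\le\sum_i\limsup_{t\to\infty}\frac{|y_i(t)-\tilde y_i(t)|}{t}.\tag{2.2}$$
In particular, $\mathcal H[y]=\sum_i\lambda_i^+$ if $y(t)/t\to\lambda$.

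For an upper triangular tuple with diagonal entries $a_i^j$, we write
$$\eta_i(t)=\sum_j\operatorname{Re}(a_i^j)\,\tau_j(t),\qquad\mathfrak h_i=\sum_j\operatorname{Re}(a_i^j)\,\mathfrak t_j,$$
the latter when the $\mathfrak t_j$ exist.

**Lemma 2.1.** *The following hold for complex tuples.*

(a) $n^{-3n/2}\prod_i\max_{t\le T}\alpha_i(\Phi(t))\le V_T\le\max_{t\le T}\|\Phi(t)\|^n$. *In particular, $h(A)\ge\limsup\frac1T\log\|\Phi(T)\|$.*

(b) *Let $t_1\ge\dots\ge t_n\ge t_{n+1}=0$, and let $\xi_1,\dots,\xi_n$ be row vectors. The determinant with rows $\xi_i\Phi(t_i)$ has modulus at most $\prod_{r=1}^n|\xi_r|\,\|\Lambda^r\Phi(t_r,t_{r+1})\|$.*

(c) *Simultaneous conjugation of the modes does not change $h$.*

(d) *If the modes are upper triangular, then $h(A)\ge\mathcal H[\eta]$.*

*Proof.* (a) By (2.1), $|\Phi(t)x|\le n^{3/2}|Rx|$, so $\alpha_i(\Phi(t))\le n^{3/2}\alpha_i(R)$. Multiplying over $i$ gives the lower bound. The upper bound is Hadamard's inequality. The last assertion uses $\alpha_i(\Phi(0))=1$.

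(b) Define $\omega_0=1$ and
$$\omega_r=(\omega_{r-1}\wedge\xi_r)\,\Lambda^r\Phi(t_r,t_{r+1}).\tag{2.3}$$
Then $\omega_r=\xi_1\Phi(t_1,t_{r+1})\wedge\dots\wedge\xi_r\Phi(t_r,t_{r+1})$, so $\omega_n$ is the determinant. Now take norms in (2.3).

(c) Under conjugation by $P$, the rows become $e_i^\top P\Phi(t)P^{-1}$. By multilinearity, $V_T$ changes by a factor bounded independently of $T$.

(d) The rows $e_i^\top\Phi(t_i)$ form a triangular matrix whose determinant has modulus $\exp\sum_i\eta_i(t_i)$. Maximize over each $t_i$. ∎

## 3 Folded and Typical Entropy

### 3.1 Foldings

As in [19], the *folding of length $w$* is the partition of $[0,\infty)$ into the windows $[(m-1)w,mw)$, $m\ge1$. Let $\bar\tau_j(m,w)$ be the time spent in mode $j$ in window $m$, and let $\Phi_m=\Phi(mw,(m-1)w)$.

**Definition 3.1.** Put
$$y_i^w(t)=\sum_{m\le t/w}\log\alpha_i(\Phi_m),\qquad\Omega_w(A)=\mathcal H[y^w].$$
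The *folded entropy* is $\Omega(A)=\lim_{p\to\infty}\Omega_{2^p}(A)$.

Recall that a function on $\mathbb C^d$ is *plurisubharmonic* (psh) if it is upper semicontinuous and satisfies the sub-mean inequality on circles in complex lines. The logarithm of the norm of a holomorphic map is psh. The class is closed under finite maxima, decreasing limits and holomorphic substitutions.

**Proposition 3.1.** *The numbers $\Omega_{2^p}(A)$ are nonincreasing in $p$. Their limit $\Omega$ is psh on $\mathbb C^d$ and satisfies $h\le\Omega$. It does not change if $\sigma$ is altered on a set of density zero.*

*Proof.* Let $M=\lfloor T/w\rfloor$. Given integers $M_1,\dots,M_n\in[0,M]$, put $r_m=\#\{i:M_i\ge m\}$. Then
$$\sum_iy_i^w(M_iw)\le\sum_m\log\|\Lambda^{r_m}\Phi_m\|,$$
with equality when $M_1\ge\dots\ge M_n$. Every nonincreasing sequence $(r_m)$ arises from such an ordered choice. Hence
$$F_w(T):=\sum_i\max_{t\le T}y_i^w(t)=\max_{n\ge r_1\ge\dots\ge r_M\ge0}\ \sum_{m=1}^M\log\|\Lambda^{r_m}\Phi_m\|.\tag{3.1}$$
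Submultiplicativity gives $F_{2w}\le F_w$, so $\Omega_{2w}\le\Omega_w$.

In a determinant defining $V_T$, round each time down to a multiple of $w$. The rows take the form $\xi_i\Phi(M_iw)$ with $|\xi_i|\le e^{\|A\|w}$. Lemma 2.1(b) then gives $\log V_T\le F_w(T)+n\|A\|w$, so $h\le\Omega_w$.

Consider two systems $A_\sigma$ and $A'_{\sigma'}$ with $\|A\|,\|A'\|\le a$. The singular values of their window matrices are at least $e^{-aw}$. Variation of constants therefore gives
$$|\log\alpha_i(\Phi_m)-\log\alpha_i(\Phi'_m)|\le e^{2aw}\int_{(m-1)w}^{mw}\|A_{\sigma(t)}-A'_{\sigma'(t)}\|\,dt.\tag{3.2}$$
Together with (2.2), this shows that $\Omega_w$ is continuous in $A$ and ignores density-zero changes of $\sigma$.

By (3.1), the functions $F_w(T)/T$ are psh and locally uniformly bounded. Fatou's lemma passes the sub-mean inequality to their upper limit $\Omega_w$. So $\Omega_w$ is psh, and so is the decreasing limit $\Omega$. ∎

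### 3.2 Typical Entropy

**Definition 3.2.** The *typical entropy* $h^*$ is the upper semicontinuous regularization of $h$ on $\mathbb C^d$:
$$h^*(A)=\lim_{\varepsilon\to0}\ \sup_{\|B-A\|<\varepsilon}h(B).$$

By Lemma 2.1(c), $h^*$ is invariant under simultaneous conjugation. The next proposition explains the name. Write $\mathcal Q=[-1,1]^d$.

**Proposition 3.2.** *The function $h^*$ is psh, and $h\le h^*\le\Omega$. We have $h=h^*$ almost everywhere on $\mathbb R^d$. For every real tuple $A$,*
$$\lim_{\varepsilon\to0}\int_{\mathcal Q}|h(A+\varepsilon X)-h^*(A)|\,dX=0.\tag{3.3}$$

We use two standard facts, the first of which rests on the theorem of Bedford and Taylor [4]; see [12, Chapters 2 and 4].

**(P1)** Let $u$ be the upper limit of a locally uniformly bounded sequence of psh functions on $\mathbb C^d$. Then its regularization $u^*$ is psh. Moreover, $\{u<u^*\}\subset\{v=-\infty\}$ for some psh function $v\not\equiv-\infty$ on $\mathbb C^d$.

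**(P2)** A psh function on $\mathbb C^d$ that is bounded above is constant.

The following classical type of estimate lets us pass from complex to real parameters.

**Lemma 3.1.** *There is a constant $C_d$ with the following property. If $v\le0$ is psh on $\{|z|_\infty<2\}\subset\mathbb C^d$ and $|z_0|_\infty\le1$, then $\int_{\mathcal Q}|v|\le C_d|v(z_0)|$.*

*Proof.* Let $d=1$. We may assume $v(z_0)>-\infty$. The Riesz decomposition [18, §4.5] gives
$$-v=H+\int G(\cdot,\zeta)\,d\mu(\zeta),$$
where $H\ge0$ is harmonic, $\mu\ge0$, and $G$ is the Green function of the disc of radius $2$. It suffices to prove the estimate for $H$ and for each $G(\cdot,\zeta)$, with a uniform constant.

For $H$, and for $G(\cdot,\zeta)$ with $|\zeta|\ge3/2$, this is Harnack's inequality on the disc of radius $3/2$. For $|\zeta|\le3/2$, the integral $\int_{-1}^1G(x,\zeta)\,dx$ is uniformly bounded and $G(z_0,\zeta)$ is bounded away from zero.

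For general $d$, apply the case $d=1$ to one coordinate at a time and use Tonelli's theorem. ∎

*Proof of Proposition 3.2.* Let $u$ be psh on $\mathbb C^d$ and finite at a real point $A$. Let $b_\varepsilon$ be the supremum of $u(A+\varepsilon z)$ over $|z|_\infty<2$. Then $b_\varepsilon\to u(A)$ by semicontinuity. Applying Lemma 3.1 to $u(A+\varepsilon z)-b_\varepsilon$ with $z_0=0$ gives
$$\lim_{\varepsilon\to0}\int_{\mathcal Q}|u(A+\varepsilon X)-u(A)|\,dX=0.\tag{3.4}$$
After rescaling, the lemma also shows that a psh function $v\not\equiv-\infty$ is locally integrable on $\mathbb R^d$. So the exceptional set in (P1) meets $\mathbb R^d$ in a null set.

The function $\log V_T$ is a continuous maximum of logarithms of moduli of entire functions, hence psh. It lies between $0$ and $n\|A\|T$. Since $V_T$ is nondecreasing in $T$, the upper limit defining $h$ may be taken along the integers. By (P1), $h^*$ is psh and equals $h$ almost everywhere on $\mathbb R^d$. Now (3.3) follows from (3.4).

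Finally, $h^*\le\Omega$ because $h\le\Omega$ and $\Omega$ is upper semicontinuous. ∎

## 4 Planar Switched Systems

The folded entropy disregards cancellation between different windows. In the plane, such cancellation affects the entropy only on a null set of tuples.

**Theorem 4.1.** *Let $n=2$ and let $\sigma$ be any signal. Then $h^*(A)=\Omega(A)$ for every real tuple, so $h=\Omega$ almost everywhere on $\mathbb R^d$. In particular, two signals that differ on a set of density zero have the same entropy for almost every real tuple.*

We approach $A$ through complex tuples that preserve a cone. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and write $A+zJ$ for the tuple $(A_j+zJ)_j$.

**Lemma 4.1.** *If $A$ is real and $\operatorname{Im}z\ne0$, then $h(A+zJ)=\Omega(A+zJ)$.*

*Proof.* Write $A_j+zJ=\frac12(\operatorname{tr}A_j)I+B_j+\beta S$. Here $B_j$ is real and trace-free, $\beta=|\operatorname{Im}z|$, and $S=\pm iJ$ is Hermitian with $S^2=I$. Let $\Psi_m$ be the window matrices of $\dot x=(B_\sigma+\beta S)x$ for some $w\ge1$. They differ from those of $A+zJ$ by positive scalar factors.

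Put $f(x)=x^*Sx$. In orthonormal eigencoordinates of $S$, we have $f(x)=|x_+|^2-|x_-|^2$. Since $B_j^\top J+JB_j=0$, solutions satisfy
$$\frac{d}{dt}f(x)=2\beta|x|^2.$$
Integrating over the last unit of time in a window gives a constant $\gamma\in(0,1]$, independent of $w$ and $m$, such that
$$f(x)\ge0\quad\Longrightarrow\quad f(\Psi_mx)\ge\gamma|\Psi_mx|^2.\tag{4.1}$$

Suppose $|x|=1$ and $f(x)\ge\gamma$. Consider the linear functional $\ell(v)=(\Psi_mv)_+$. For $|v|\le\gamma/3$ we have $f(x+v)>0$, hence $f(\Psi_m(x+v))>0$ and $\ell(x+v)\ne0$. It follows that $|\ell(x)|\ge\frac\gamma3\|\ell\|$.

The real vectors $e_1,e_2$ satisfy $f=0$, so $|\Psi_me_i|^2\le2|\ell(e_i)|^2$. Therefore $\|\Psi_m\|\le\sqrt2\|\ell\|$, and
$$|\Psi_mx|\ge c\|\Psi_m\|,\qquad c=\frac{\gamma}{3\sqrt2}.$$

Start from a unit vector with $f=1$. By (4.1), this estimate applies in every successive window. For the system $A+zJ$ we obtain
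$$\alpha_1(\Phi(Mw))\ge c^M\prod_{m\le M}\alpha_1(\Phi_m).$$
The smallest singular value always satisfies $\alpha_2(\Phi(Mw))\ge\prod_{m\le M}\alpha_2(\Phi_m)$. Lemma 2.1(a) now gives $h\ge\Omega_w+(\log c)/w$ at $A+zJ$. Let $w=2^p\to\infty$. The reverse inequality is in Proposition 3.1. ∎

*Proof of Theorem 4.1.* The sub-mean inequality and Lemma 4.1 give
$$\Omega(A)\le\frac1{2\pi}\int_0^{2\pi}\Omega(A+\varepsilon e^{i\theta}J)\,d\theta\le\sup_{|z|=\varepsilon}h(A+zJ).$$
Letting $\varepsilon\to0$ shows that $\Omega(A)\le h^*(A)$. Propositions 3.1 and 3.2 supply the remaining assertions. ∎

## 5 Switched Linear Systems in General Dimension

### 5.1 Introduction

For a tuple $A$, let $\mu_1^j\ge\dots\ge\mu_n^j$ be the real parts of the eigenvalues of $A_j$. Define
$$\eta_i^\downarrow(t)=\sum_j\mu_i^j\tau_j(t),\qquad h^\downarrow(A)=\mathcal H[\eta^\downarrow].$$
When the $\mathfrak t_j$ exist, $h^\downarrow(A)=\sum_i\big(\sum_j\mathfrak t_j\mu_i^j\big)^+$.

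For invertible matrices $P=(P_1,\dots,P_k)$, write $P\cdot A=(P_jA_jP_j^{-1})_j$. This changes the alignment of the modes and preserves their spectra. For a tuple $X$, write $e^X=(e^{X_j})_j$.

**Definition 5.1.** A signal is *slow* if, for every $w>0$,
$$\lim_{M\to\infty}\frac1M\sum_{m=1}^M\Big(w-\max_j\bar\tau_j(m,w)\Big)=0.$$

Every signal with $N(T)=o(T)$ is slow. Slowness is preserved by changes on a set of density zero, so bursts of arbitrarily fast switching are allowed.

### 5.2 General Lower Bound

**Theorem 5.1.**

(a) *Let $\sigma$ be slow. Then $h\le h^*=h^\downarrow$ everywhere, and $h=h^\downarrow$ for almost every real tuple. Moreover, for each real tuple $A$, we have $h(P\cdot A)=h^\downarrow(A)$ for almost every $P\in GL_n(\mathbb R)^k$.*

(b) *Let $n\ge2$ and suppose that $\sigma$ is not slow. Then $h$ is unbounded on real tuples of nilpotent matrices. Nor does $h$ agree almost everywhere with any function of the spectra of the modes.*

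The upper bound in (a) is a dwell-time estimate in the spirit of [9]. The main point is the matching lower bound, which Liouville's theorem derives from that upper bound.

*Proof.* (a) Fix a complex tuple $A$ and a length $w$. In each window, use (3.2) to compare $\sigma$ with the constant signal equal to its most active mode. This gives
$$\log\alpha_i(\Phi_m)=\sum_j\frac{\bar\tau_j(m,w)}{w}\log\alpha_i(e^{wA_j})+O\Big(w-\max_j\bar\tau_j(m,w)\Big),$$
uniformly in $m$. By slowness,
$$y_i^w(t)=\sum_j\tau_j(t)\,\frac1w\log\alpha_i(e^{wA_j})+o(t).$$
Gelfand's formula for the exterior powers of $e^{A_j}$ shows that $\frac1w\log\alpha_i(e^{wA_j})\to\mu_i^j$. By (2.2), $\Omega=h^\downarrow$. Hence $h\le h^*\le h^\downarrow$ on $\mathbb C^d$.

The function $X\mapsto h^*(e^X\cdot A)$ is psh on $\mathbb C^d$ and bounded above by $h^\downarrow(A)$. By (P2), it is constant.

Each $A_j$ is conjugate to an upper triangular matrix with its eigenvalues in any prescribed order [11, §2.3]. Also, every invertible complex matrix is an exponential. So for some $X^0$, the tuple $e^{X^0}\cdot A$ is upper triangular with $\eta=\eta^\downarrow$. Lemma 2.1(d) gives
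$$h^*(A)=h^*(e^{X^0}\cdot A)\ge h(e^{X^0}\cdot A)\ge h^\downarrow(A).$$
Thus $h^*=h^\downarrow$, and Proposition 3.2 gives $h=h^\downarrow$ almost everywhere.

For the last assertion, apply (P1) to $u(X)=h(e^X\cdot A)$. Its regularization is bounded above by $h^\downarrow(A)$ and attains that value at $X^0$, so it is constant. Hence $u(X)=h^\downarrow(A)$ for almost every real $X$. The same holds with $P^0\cdot A$ in place of $A$, for any real $P^0$. The maps $X\mapsto(e^{X_j}P_j^0)_j$ are local diffeomorphisms near $0$, and countably many of these charts cover $GL_n(\mathbb R)^k$.

(b) Since $\sigma$ is not slow, there are $w,\delta>0$ and a mode $j$ such that
$$\delta\le\bar\tau_j(m,w)\le w-\delta$$
for a set of indices $m$ of upper density $\rho>0$. For $b>0$, let $A^b$ be the tuple with $A_j^b=b\,e_1e_2^\top$ and $A_l^b=b\,e_2e_1^\top$ for $l\ne j$.

These matrices are nonnegative, so $\Phi_m\ge I+\int A^b_{\sigma(t)}\,dt$ entrywise, with the integral taken over the window. Put $v=e_1+e_2$. Then $\Phi_mv\ge v$ for every $m$, and $\Phi_mv\ge(1+b\delta)v$ for the selected indices. By Lemma 2.1(a),
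$$h(A^b)\ge\frac\rho w\log(1+b\delta),$$
which is unbounded in $b$.

Suppose that $h$ agreed almost everywhere with a function of the spectra. For each real $P$, the psh functions $A\mapsto h^*(P\cdot A)$ and $A\mapsto h^*(A)$ would then agree almost everywhere on $\mathbb R^d$. By (3.4), they would agree on all of $\mathbb R^d$. Every $A^b$ has the form $P\cdot A^1$, so $h(A^b)\le h^*(A^b)=h^*(A^1)$ for all $b$. This is a contradiction. ∎

**Example 5.1.** The thesis [19] compares the pairs
$$\big(\operatorname{diag}(2,0),\operatorname{diag}(2,-1)\big)\quad\text{and}\quad\big(\operatorname{diag}(2,0),\operatorname{diag}(-1,2)\big),$$
which are two alignments of the same modes. Take a slow signal with $\mathfrak t_1=\mathfrak t_2=1/2$. By the commuting formula of [26], their entropies are $2$ and $3/2$. The second equals the trace bound. Theorem 5.1 shows that almost every alignment has entropy $2$.

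The exceptional null set depends on the signal, and it is not confined to solvable tuples.

**Example 5.2.** Let $A_1=\operatorname{diag}(a,-a)$ with $a>0$. Let $A_2$ be any real trace-free $2\times2$ matrix with nonreal eigenvalues. Its flow has a period $p$, and for some $t_0>0$ the matrix $W=e^{t_0A_2}$ has $W_{11}=0$.

For $m=1,2,\dots$, run the modes $1,2,1,2$ for times $mp,\ mp+t_0,\ mp,\ mp$. The transition matrix of this block is $e^{mpA_1}We^{mpA_1}$, which is bounded in $m$. Hence $\log\|\Phi(t)\|=O(\sqrt t)$ and $h(A)=0$. The signal is slow and the trace bound is attained, although $h^\downarrow(A)=a/2$.

When the switching rate is positive, the formula holds with an error proportional to that rate.

**Proposition 5.1.** *Let $A_1,\dots,A_k$ be real and diagonalizable over $\mathbb C$. There is a constant $C$, independent of the signal, such that*
$$\int_{\mathcal Q}|h(e^X\cdot A)-h^\downarrow(A)|\,dX\le C\nu,\qquad\nu=\limsup_{T\to\infty}\frac{N(T)}{T}.$$

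*Proof.* Choose $X^0$ so that $e^{X^0}\cdot A$ is diagonal with real parts in decreasing order. Let $\rho\ge1$ bound the entries of $X^0$. There is $b\ge0$ such that, for complex $X$ with $|X|_\infty<2\rho$, the modes $B_j$ of $e^X\cdot A$ satisfy
$$\log\|\Lambda^re^{tB_j}\|\le b+t(\mu_1^j+\dots+\mu_r^j)\qquad(t\ge0).$$
Put $G_T=\sum_i\max_{t\le T}\eta_i^\downarrow(t)$. In Lemma 2.1(b), cut the time intervals at the switches. This produces at most $N(T)+n$ pieces, so
$$\log V_T(e^X\cdot A)\le G_T+b(N(T)+n).$$
In particular, $h(e^X\cdot A)\le h^\downarrow(A)+b\nu$ on $\mathcal Q$.

At $X^0$ we have $\log V_T\ge G_T$, by the proof of Lemma 2.1(d). Apply Lemma 3.1, rescaled by $\rho$, to $\log V_T(e^X\cdot A)-G_T-b(N(T)+n)$. This gives
$$\int_{\mathcal Q}|\log V_T(e^X\cdot A)-G_T|\,dX\le C'(N(T)+n).$$
Divide by $T$ and apply Fatou's lemma along a sequence with $G_T/T\to h^\downarrow(A)$. We obtain $\int_{\mathcal Q}(h^\downarrow(A)-h(e^X\cdot A))^+\,dX\le C'\nu$, which completes the proof. ∎

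### 5.3 Simultaneous Diagonalizability Case

From now on the signal is arbitrary. For a diagonal tuple $D$, the folded entropy is explicit. The numbers $\log\alpha_i(\Phi_m)$ are the quantities
$$\sum_j\operatorname{Re}(a_l^j)\,\bar\tau_j(m,w),\qquad l=1,\dots,n,\tag{5.1}$$
sorted in decreasing order.

Let $L$ be the matrix with ones immediately above and below the diagonal and zeros elsewhere. Adding a small multiple of $L$ to every mode raises the entropy at least to the folded value.

**Proposition 5.2.** *Let $D$ be a real diagonal tuple. Then $h(D+\varepsilon L)\ge\Omega(D)$ for every $\varepsilon>0$. Consequently $h^*(D)=\Omega(D)$.*

Write $\Phi_m$ for the window matrices of $D+\varepsilon L$, and $\Phi_m^D$ for those of $D$. On exterior powers, use the basis $e_{i_1}\wedge\dots\wedge e_{i_r}$ with $i_1<\dots<i_r$.

**Lemma 5.1.** *For each $\varepsilon>0$ there is $c\in(0,1]$ such that every entry of $\Lambda^r\Phi_m$ is at least $c\|\Lambda^r\Phi_m^D\|$, for all $w\ge2$, $m\ge1$ and $1\le r\le n$.*

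*Proof.* The matrix $\Lambda^r\Phi(t,s)$ is the transition matrix of a system with coefficient $D^{(r)}(t)+\varepsilon L^{(r)}$. Here $D^{(r)}(t)$ is diagonal, with entry $\sum_{i\in I}a_i^{\sigma(t)}$ at the subset $I$.

The matrix $L^{(r)}$ is the adjacency matrix of a graph on the $r$-subsets of $\{1,\dots,n\}$. An edge moves one element to a vacant neighboring position. No minus signs occur, because such a move preserves the order of the elements. The graph is connected, so $e^{\varepsilon L^{(r)}}$ has positive entries.

For coefficients with nonnegative off-diagonal entries, transition matrices are nonnegative and entrywise monotone in the coefficients. To see this, add a multiple of the identity and compare Peano–Baker series. With $a=n\|D\|$, it follows that
$$\Lambda^r\Phi(t,s)\ge\exp\int_s^tD^{(r)},\qquad\Lambda^r\Phi(s+1,s)\ge e^{-a}e^{\varepsilon L^{(r)}}.$$
Let $\gamma\in(0,1]$ be a lower bound for the entries of the last matrix, for all $r$.

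Use the second inequality on the first and last unit intervals of the window, and the first inequality in between. In the resulting matrix product, keep only the term passing through the subset $I$ at which $\Lambda^r\Phi_m^D$ has its largest entry. This gives the claim with $c=\gamma^2e^{-2a}$. ∎

*Proof of Proposition 5.2.* Let $y^w$ and $F_w$ refer to $D$, with $w\ge2$. Given $M$, the derivation of (3.1) provides integers $M\ge M_1\ge\dots\ge M_n\ge0$ with $F_w(Mw)=\sum_iy_i^w(M_iw)$. Put
$$t_i=(M_i+n+1-i)w,\qquad t_{n+1}=0.$$
These times are strictly decreasing. Run the recursion (2.3) for $D+\varepsilon L$ with every $\xi_i=e_n^\top$.

Suppose all coordinates of $\omega_{r-1}$ are at least $b>0$. Since $n$ is the largest index, $\omega_{r-1}\wedge e_n^\top$ has nonnegative coordinates. At least one of them is at least $b$, because some $(r-1)$-subset avoids $n$.

The interval $[t_{r+1},t_r]$ contains at least one window. By Lemma 5.1, all coordinates of $\omega_r$ are therefore at least $b\prod_m\big(c\|\Lambda^r\Phi_m^D\|\big)$, with the product taken over the windows of that interval. Induction on $r$ gives
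$$\begin{aligned}\log V_{(M+n)w}(D+\varepsilon L)&\ge\sum_iy_i^w(t_i)+(M+n)\log c\\&\ge F_w(Mw)-n^2\|D\|w+(M+n)\log c.\end{aligned}$$
Thus $h(D+\varepsilon L)\ge\Omega_w(D)+(\log c)/w$. Letting $w=2^p\to\infty$ proves the first assertion. Letting $\varepsilon\to0$ then gives $h^*(D)\ge\Omega(D)$, and Proposition 3.2 gives equality. ∎

### 5.4 Simultaneous Triangularizability Case

By Lie's theorem, modes generating a solvable Lie algebra are simultaneously upper triangular in some complex basis. The off-diagonal entries have no effect on the typical entropy.

**Theorem 5.2.** *Let $\sigma$ be any signal and let $A$ be a real tuple generating a solvable Lie algebra. Let $D$ be the diagonal part of a simultaneous triangular form. Then $h^*(A)=h^*(D)\le\Omega(D)$. If all modes have real eigenvalues, then equality holds and*
$$\lim_{\varepsilon\to0}\int_{\mathcal Q}|h(A+\varepsilon X)-\Omega(D)|\,dX=0.$$

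*Proof.* Let $U$ be the triangular form. For $z\in\mathbb C$, let $U(z)$ be obtained by multiplying the $(i,l)$ entry of each mode by $z^{l-i}$ for $l>i$. Then $U(0)=D$, and $U(z)$ is simultaneously conjugate to $U$ for $z\ne0$.

The subharmonic function $z\mapsto h^*(U(z))$ therefore equals $h^*(A)$ for $z\ne0$. Its value at $0$ is at least $h^*(A)$ by semicontinuity, and at most $h^*(A)$ by the sub-mean inequality. Hence $h^*(D)=h^*(A)$. The remaining assertions follow from Propositions 3.2 and 5.2. ∎

Foldings appear in [19] as a sufficient condition for averages to exist. A weaker form of that condition decides whether the Lie-algebraic bounds are robust. Suppose the $\mathfrak t_j$ exist, and put
$$\delta_j=\lim_{p\to\infty}\ \limsup_{M\to\infty}\frac1M\sum_{m=1}^M\Big|\frac{\bar\tau_j(m,2^p)}{2^p}-\mathfrak t_j\Big|.$$
By the triangle inequality, the inner quantity is nonincreasing in $p$, so the limit exists.

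**Proposition 5.3.** *Suppose the $\mathfrak t_j$ exist and $n\ge2$.*

(a) *If every $\delta_j=0$, then every real tuple $A$ generating a solvable Lie algebra satisfies*
$$\limsup_{B\to A}h(B)=h(A)=\sum_i\mathfrak h_i^+.$$

(b) *If some $\delta_j>0$, then there is a real diagonal tuple $D$ with all $\mathfrak h_i=0$ and $h(D)=0$, for which $h^*(D)=\delta_j$. Moreover, $h(D+\varepsilon L)\ge\delta_j$ for every $\varepsilon>0$.*

*Proof.* (a) Lemma 2.1 and Theorem 5.2 give
$$\sum_i\mathfrak h_i^+\le h(A)\le h^*(A)\le\Omega(D).$$
Each number in (5.1) differs from $w\mathfrak h_l$ by at most $\|D\|\sum_j|\bar\tau_j(m,w)-w\mathfrak t_j|$. The same bound holds after both lists are sorted. By (2.2),
$$\Omega(D)\le\sum_i\mathfrak h_i^++n\|D\|\sum_j\delta_j=\sum_i\mathfrak h_i^+.$$
By (3.3), $h^*(A)$ is also the upper limit of $h$ along real tuples.

(b) Let $E=\operatorname{diag}(1,-1,0,\dots,0)$. Take $D_j=(1-\mathfrak t_j)E$ and $D_l=-\mathfrak t_jE$ for $l\ne j$. Then every $\eta_i(t)$ is $o(t)$, so $h(D)=0$ by Lemma 2.1(a).

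The sorted list (5.1) is $(b_m,0,\dots,0,-b_m)$, where $b_m=|\bar\tau_j(m,w)-w\mathfrak t_j|$. Hence $\Omega(D)=\delta_j$, and Proposition 5.2 applies. ∎

If the activation times in the windows of some folding are eventually constant, as in [19], then $\tau_j(t)-\mathfrak t_jt$ is bounded and case (a) applies. A slow signal has $\delta_j=2\mathfrak t_j(1-\mathfrak t_j)$, so it falls under case (b) whenever two modes have positive fractions.

### 5.5 Nonreal Eigenvalue Case

We finish with a construction showing that Theorem 4.1 needs $n=2$ and that the equality in Theorem 5.2 needs real eigenvalues. Two modes suffice.

Let $n\ge3$. Put $E=\operatorname{diag}(-1,-1,1,\dots,1)$ and $\hat J=J\oplus0$, so that $e^{\pi\hat J}=E$. Define
$$A_1=\pi\hat J+\tfrac1{20}E-\tfrac1{100}I,\qquad A_2=\pi\hat J-\tfrac1{20}E-\tfrac1{100}I.$$
These matrices are normal and commute. So $\Omega(A)=\Omega(D)$ for their diagonal form $D$.

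The signal $\sigma$ consists of consecutive blocks of lengths $q=2,3,4,\dots$. The unit intervals of block $q$ are assigned the phases $\theta=2\pi m/q$, $m=0,\dots,q-1$. On a unit interval of phase $\theta$, mode $1$ is active for time
$$u(\theta)=\tfrac12+\tfrac14\cos\theta,$$
and then mode $2$ is active for the remaining time. All dwell times lie in $[1/4,3/4]$, and $\mathfrak t_1=\mathfrak t_2=1/2$.

**Theorem 5.3.** *For this pair and signal, there is an open neighborhood $\mathcal U$ of $A$ in the space of real pairs with the following properties.*

(a) *We have $h(B_\sigma)=0$ for every $B\in\mathcal U$, although $\Omega(A)\ge\frac1{20\pi}-\frac1{100}>0$.*

(b) *There is a signal $\sigma'$, equal to $\sigma$ outside a set of density zero, such that $h(B_{\sigma'})>0$ on a subset of $\mathcal U$ of positive measure.*

The two eigenspaces of $E$ take turns growing. Without the term $\pi\hat J$, Proposition 5.2 shows that a small coupling lets solutions follow whichever one is growing. With that term, the effective coupling over block $q$ is exponentially small in $q$.

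**Lemma 5.2.** *There are constants $C,\varepsilon_0>0$ such that, whenever $\|B-A\|\le\varepsilon\le\varepsilon_0$, the transition matrix of $B_\sigma$ over block $q$ has norm at most $Ce^{(C\varepsilon-1/100)q}$.*

*Proof.* We work in the Banach algebra of matrix functions $Y(\theta)=\sum_{l\in\mathbb Z}Y_le^{il\theta}$ with norm
$$\|Y\|_*=\sum_l\|Y_l\|e^{|l|}.$$
This norm dominates the supremum over real $\theta$. Let
$$W(\theta)=e^{1/100}\,e^{(1-u(\theta))B_2}\,e^{u(\theta)B_1}.$$
The exponential is locally Lipschitz in a Banach algebra, so in the norm $\|\cdot\|_*$ we have
$$W(\theta)=E\exp\big(\tfrac1{40}(\cos\theta)E\big)+O(\varepsilon).\tag{5.2}$$

Write $W=E+W_0+W_1$, where $W_1=\frac12(W-EWE)$ anticommutes with $E$ and $W_0$ commutes with $E$. We have $\|\cos\theta\|_*=e$ and $e^{e/40}-1<0.08$. For small $\varepsilon_0$, therefore,
$$\|W_0\|_*\le\tfrac1{10},\qquad g:=\|W_1\|_*\le\tfrac1{20},\qquad g=O(\varepsilon).$$

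Fix $q$ and write $Y^+(\theta)=Y(\theta+2\pi/q)$. For $Y$ anticommuting with $E$, put
$$\Delta=E+W_0+W_1Y,\qquad S(Y)=W_1+W_0Y-Y^+W_0-Y^+W_1Y.$$
Then $\Delta$ commutes with $E$, while $S(Y)$ anticommutes with it. Direct expansion gives
$$W(I+Y)-(I+Y^+)\Delta=E(Y+Y^+)+S(Y).\tag{5.3}$$

Let $\Pi$ be truncation to the frequencies $|l|\le q/4$. The operator $\mathcal LY=E(Y+Y^+)$ multiplies $Y_l$ by $(1+e^{2\pi il/q})E$. On the range of $\Pi$, it therefore has an inverse of norm at most one.

Consider the finite-dimensional ball of functions $Y=\Pi Y$ that anticommute with $E$ and satisfy $\|Y\|_*\le2g$. On this ball,
$$\|S(Y)\|_*\le g+\tfrac25g+4g^3\le2g.$$
So the continuous map $Y\mapsto-\mathcal L^{-1}\Pi S(Y)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $Y$.

For this $Y$, the right side of (5.3) is $S(Y)-\Pi S(Y)$. For real $\theta$, its norm is at most $2ge^{-q/4}$. Since $\|Y(\theta)\|\le1/10$, we get
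$$(I+Y^+)^{-1}W(I+Y)=\Delta+Z,\qquad\|Z(\theta)\|\le\tfrac19e^{-q/4}.\tag{5.4}$$

Both $\Delta(\theta)$ and $\Delta(\theta)+Z(\theta)$ have norm at most $5/4$. Their ordered products over the $q$ phases thus differ by at most $q(5/4)^qe^{-q/4}$. This is bounded in $q$, because $5/4<e^{1/4}$.

The matrix $\Delta(\theta)$ preserves the two orthogonal eigenspaces of $E$. By (5.2), its restrictions to them have norms at most $\exp(\pm\frac1{40}\cos\theta+C\varepsilon)$. The cosines sum to zero over the block, so the product of the matrices $\Delta$ has norm at most $e^{C\varepsilon q}$.

Finally, the conjugations in (5.4) telescope over the block and cost a factor of at most $11/9$. Restoring the factor $e^{-q/100}$ proves the lemma. ∎

For part (b), we need a way to redirect a solution in one unit of time.

**Lemma 5.3.** *For almost every real pair $B$, there are $c>0$ and finitely many signals on $[0,1]$, with transition matrices $G_1,\dots,G_{n^2}$, such that*
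$$\max_i|\Psi G_ix|\ge c\|\Psi\||x|$$
*for every real matrix $\Psi$ and real vector $x$.*

*Proof.* Let $\mathcal G$ be the linear span of all transition matrices over $[0,1]$. Put $\Gamma=B_2-B_1$ and $\Gamma(t)=e^{-tB_1}\Gamma e^{tB_1}$.

Fix $0<t_1<\dots<t_p<1$. Use mode $2$ on the intervals $[t_i,t_i+\varepsilon_i]$ and mode $1$ elsewhere. Differentiating once in each $\varepsilon_i$ at zero shows that
$$e^{B_1}\Gamma(t_p)\cdots\Gamma(t_1)\in\mathcal G.$$
By analyticity, this holds for all real $t_i$. Differentiating in one $t_i$ and setting all of them to zero, we see that $e^{-B_1}\mathcal G$ contains $\Gamma^a[\Gamma,B_1]\Gamma^b$, as well as $\Gamma^a$, for $0\le a,b<n$.

These matrices span all $n\times n$ matrices when $\Gamma$ is diagonal with distinct entries and $B_1$ has no zero entry. Hence they do so for all $B$ outside a proper algebraic set.

For such $B$, choose a basis $G_1,\dots,G_{n^2}$ consisting of transition matrices. By compactness, $\max_i|v^\top G_ix|\ge c>0$ for all unit vectors $v,x$. Take $v$ to be a leading right singular vector of $\Psi$. ∎

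*Proof of Theorem 5.3.* (a) Up to time $t$ there are $O(\sqrt t)$ blocks, each of length $O(\sqrt t)$. Lemma 5.2 gives
$$\log\|\Phi(t)\|\le\big(C\varepsilon-\tfrac1{100}\big)t+O(\sqrt t).$$
Choose $\varepsilon\le\varepsilon_0$ with $C\varepsilon<1/100$, and let $\mathcal U$ be the open ball of radius $\varepsilon$ around $A$. By Lemma 2.1(a), $h=0$ on $\mathcal U$.

For $A$ itself and integer $w$,
$$\log\|\Phi_m\|=\tfrac1{40}\Big|\sum\cos\theta\Big|-\tfrac{w}{100},$$
where the sum runs over the $w$ phases in the window. The phases are equidistributed, and the distance between consecutive phases on the circle tends to zero. The mean of $|\cos\theta|$ is $2/\pi$, so $y_1^w(t)/t\to\frac1{20\pi}-\frac1{100}$. This gives the bound on $\Omega(A)$.

(b) By (3.4), $\Omega>0$ on a subset of $\mathcal U$ of positive measure. Fix $B$ in that subset for which Lemma 5.3 holds. Let $\Phi_m$ and $y^w$ refer to $B_\sigma$, and put $\lambda=\Omega(B)/(n+1)$.

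Since $y_i^w\le y_1^w$ and $\Omega(B)\le\Omega_w(B)$, we have $\limsup y_1^w(t)/t>\lambda$ for every $w=2^p$. We can therefore choose times $0=T_0<T_1<\cdots$ such that
$$T_p\in2^{p+1}\mathbb N,\qquad T_p\ge pT_{p-1},\qquad y_1^{2^p}(T_p)\ge\lambda T_p.$$

We build $\sigma'$ together with its solution $x(t)$ from $x(0)=e_1$. Divide $[T_{p-1},T_p)$ into windows of length $2^p$. On the first unit interval of each window, replace $\sigma$ by one of the signals from Lemma 5.3. Apply that lemma with $\Psi$ the transition matrix of the rest of the window. We can then choose the replacement so that $|x|$ is multiplied over the window by at least $ce^{-\|B\|}\|\Phi_m\|$.

The altered set has density zero, because the window lengths tend to infinity. Also,
$$\log|x(T_p)|\ge\lambda T_p-2\|B\|T_{p-1}-2^{-p}T_p\big(\|B\|+|\log c|\big)=(\lambda-o(1))T_p.$$
By Lemma 2.1(a), $h(B_{\sigma'})\ge\lambda$. The typical entropy for $\sigma'$ is therefore positive at $B$. Applying (3.3) to $\sigma'$ shows that its entropy is positive on a subset of $\mathcal U$ of positive measure. ∎
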